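# Prime Implicates in Modal Logic: From One Definition to All Admissible Definitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienvenu compared six definitions of clauses for the modal logic $\mathcal K$ and selected one, **D4**, under which a formula can have doubly exponentially many prime implicates. We ask whether another definition could do better. Call a definition *admissible* if it is closed under disjunction and renaming and satisfies her properties Finiteness, Covering, and Equivalence. No syntax is assumed.

We prove that under every admissible definition some formulae of length $n$ and depth one have $2^{2^{\Omega(n)}}$ prime implicates, unless every formula becomes a clause once linearly many fixed disjuncts are added. The proof rests on a classification: on formulae carrying these disjuncts, every admissible definition agrees with one of three.

For admissible extensions of **D4** in which $\Diamond a\wedge\Diamond b$ is not a clause, the lower bound improves to $2^{\Omega(3^{n/9})}$. A new upper bound shows that **D4** attains the base $3^{1/9}$. Finally, the exception is needed: we give a definition which has the basic properties of **D4**, treats $\Diamond a\wedge\Diamond b$ as a clause, and yields at most $3^n$ prime implicates.

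## 1. Introduction

The prime implicates of a formula are the strongest clauses that it entails. They serve as compiled knowledge bases, and their duals, the prime implicants, serve as abductive explanations. In both roles it matters how many there are. A propositional formula with $n$ variables has at most $3^n$. In modal logic the answer depends on what is meant by a clause, and there is no agreed definition.

Bienvenu (2009) addressed this by listing properties of the propositional notions and testing six definitions for $\mathcal K$ against them. Only **D4** gave prime implicates that are finite in number, cover all implicates, and are jointly equivalent to the formula. Under **D4**, prime implicates can be exponentially long and doubly exponentially numerous. She proved the same for two much weaker definitions, and concluded that these costs appear unavoidable.

Examples of definitions cannot settle this question. Enlarging the set of clauses may create new prime implicates, but it may also replace many old ones by a single stronger clause. Lower bounds therefore do not pass automatically to larger or smaller sets of clauses.

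In this paper we take Bienvenu's properties as axioms and study all definitions that satisfy them and are invariant under renaming. We show that the doubly exponential bound holds for each of them, unless the definition collapses in a precise sense. In particular, it holds whenever a clause entailed by $\Diamond\alpha\wedge\Diamond\beta$ must be entailed by one of the conjuncts. We also show that the axioms alone do not force the bound, and we determine the base of the double exponential for **D4**.

The closest earlier results are Bienvenu's Theorems 17–22, each of which concerns particular grammars. Our hard formulae are variants of those in her Theorems 18 and 21. More recently, ten Cate, Kuijer, and Wolter (2025) proved exponential lower bounds on the size of strongest implicates over a subsignature. They vary the logic, whereas we vary the notion of clause. Classifying languages by closure properties goes back to Post (1941); Bezhanishvili, ten Cate, Ganguly, and Meier (2026) survey modal versions, which concern fragments generated by connectives. The three classes of set families in our classification are known from expressive completeness theorems for team logics (Yang & Väänänen, 2017; Anttila & Knudstorp, 2025). We know of no earlier work deriving a classification or a lower bound from the properties of modal prime implicates.

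Section 2 fixes notation. Section 3 introduces admissible definitions and characterizes **D4**. Section 4 gives the classification, and Section 5 the bounds. All proofs are in the appendix.

## 2. Preliminary Definitions and Notation

Formulae are built from countably many variables using $\top,\bot,\neg,\wedge,\vee,\Box,\Diamond$. The *length* of a formula counts occurrences of all these symbols, including variables. A formula is *over* $V$ if its set of variables $var(\varphi)$ is contained in $V$. It is *purely modal* if every occurrence of a variable lies under a modal operator. Its *depth* is the maximal nesting of modal operators.

A *model* is a Kripke model with a distinguished world, the *root*. We write $\models$ for local consequence and $\equiv$ for equivalence. Entailment is Pspace-complete (Ladner, 1977). Models that are $V$-bisimilar, that is, bisimilar when variables outside $V$ are ignored, satisfy the same formulae over $V$ (Blackburn, de Rijke, & Venema, 2001).

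We use two operations on models. To *reset* the root is to replace it by a new world with the same successors and a chosen valuation. This preserves purely modal formulae. To *merge* two models is to add to their disjoint union a new root, with the valuation of the first root and the successors of both roots.

We also use the following standard fact (Bienvenu, 2009, Theorem 1).

**Theorem 1.** *For propositional $\gamma$, the formula $\gamma\wedge\bigwedge_i\Diamond\psi_i\wedge\bigwedge_j\Box\chi_j$ is unsatisfiable if and only if $\gamma$ is unsatisfiable or some $\psi_i\wedge\bigwedge_j\chi_j$ is unsatisfiable.*

## 3. Admissible Definitions of Clauses in $\mathcal K$

A *definition* is any set $\mathcal C$ of formulae, called its *clauses*. Their negations are its *terms*. Except when discussing syntax or algorithms, we identify equivalent formulae. Thus "is a clause" means "is equivalent to a clause", and prime implicates are counted up to equivalence.

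**Definition 2.** An *implicate* of $\varphi$ is a clause entailed by $\varphi$. It is *prime* if no implicate of $\varphi$ is strictly stronger.

**Definition 3.** A definition is *admissible* if it has the following properties.

- **Disjunction.** The disjunction of two clauses is a clause.
- **Renaming.** Every permutation of the variables maps clauses to clauses.
- **Finiteness.** Every formula has finitely many prime implicates.
- **Covering.** Each implicate of a formula follows from one of its prime implicates.
- **Equivalence.** A model satisfying all prime implicates of a formula satisfies the formula.

The last three properties are Bienvenu's. The first comes from her requirement that clauses be the disjunctions of literals, and the second holds for all her grammars. Her two other properties of prime implicates, Duality and Distribution, follow when terms are the negations of clauses.

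We will need three concrete definitions. In each, $F$ ranges over formulae in negation normal form, clauses are disjunctions of literals $L$, and terms are conjunctions of literals. We continue Bienvenu's numbering.

$$\begin{array}{ll}
\textbf{D4}& L::=a\mid\neg a\mid\Box F\mid\Diamond F\\[3pt]
\textbf{D6}& L::=a\mid\neg a\mid\Box F\mid\Diamond F\mid\Box F\wedge\Diamond F\mid\Box F\vee\Diamond F\\[3pt]
\textbf{D7}& L::=a\mid\neg a\mid M,\qquad M::=\Box F\mid\Diamond F\mid M\wedge M\mid M\vee M
\end{array}$$

By inspection, **D6** and **D7** share with **D4** her properties **P1** and **P3**–**P6**. These require negation normal form, construction from literals, duality under negation, the existence of conjunctive and disjunctive normal forms, and polynomial-time parsing.

The set of all formulae is also admissible, and makes every formula its own unique prime implicate. Any lower bound must therefore exclude something. The following condition is a weak semantic form of the idea that clauses contain no conjunctions.

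**Definition 4.** A definition *splits diamonds* if, for every clause $\lambda$ and all formulae $\alpha,\beta$, the entailment $\Diamond\alpha\wedge\Diamond\beta\models\lambda$ implies $\Diamond\alpha\models\lambda$ or $\Diamond\beta\models\lambda$.

Admissibility of **D4** follows from Bienvenu's Theorem 9. For the new definitions we have:

**Theorem 5.** ***D6** and **D7** are admissible. Every subset of **D6** splits diamonds, and **D7** does not.*

In particular, all six of Bienvenu's definitions split diamonds, since they are subsets of **D4**. The next theorem explains why her other five candidates had to fail. We say that $\mathcal C$ *extends* **D4** if it contains every **D4**-clause.

**Theorem 6.** *Let $\mathcal C$ be admissible and contain $a$, $\neg a$, and $\Box a$ for every variable $a$.*

1. *If $\mathcal C$ contains every formula $\Diamond\psi$, then it extends **D4**.*
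2. *If $\mathcal C$ consists of the disjunctions of some set of **D4**-literals, then it equals **D4**.*

## 4. Classifying Admissible Definitions

We first consider extensions of **D4**. Adding the disjunct $\Box\bot$ to a clause amounts to disregarding roots without successors.

**Theorem 7.** *Let $\mathcal C$ be an admissible extension of **D4**. There is exactly one $\mathbf D\in\{\mathbf{D4},\mathbf{D6},\mathbf{D7}\}$ such that, for all purely modal $\mu$ of depth at most one,*
$$\Box\bot\vee\mu\in\mathcal C\iff\Box\bot\vee\mu\in\mathbf D.$$
*Moreover, $\Box\bot\vee\lambda\in\mathcal C$ for every $\mathbf D$-clause $\lambda$, of any depth.*

One might hope to reduce the number of prime implicates gradually, by allowing conjunctions of two diamonds, then three, and so on. Theorem 7 rules this out. If an admissible extension of **D4** contains $\Diamond a\wedge\Diamond b$, then $\mathbf D=\mathbf{D7}$, so it contains $\Box\bot\vee\mu$ for every purely modal $\mu$.

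Admissible definitions need not extend **D4**, because they may impose case distinctions.

**Example 8.** Take as clauses the formulae entailed by $\Box\Box\bot$ and those entailed by its negation $\Diamond\Diamond\top$. Every implicate of $\varphi$ follows from $\varphi\vee\Box\Box\bot$ or from $\varphi\vee\Diamond\Diamond\top$, and these two are jointly equivalent to $\varphi$. This definition is admissible and gives at most two prime implicates, although $\Diamond a\wedge\Diamond b$ is not a clause.

To treat arbitrary definitions, we use more disjuncts. For a finite nonempty set $V$ of variables, the *padding* is the **D4**-clause
$$\pi_V=\Diamond\Diamond\top\vee\bigvee_{v\in V}(v\vee\Box v\vee\Box\neg v).$$

**Theorem 9.** *Let $\mathcal C$ be any admissible definition. There is exactly one $\mathbf D\in\{\mathbf{D4},\mathbf{D6},\mathbf{D7}\}$ such that, for all finite nonempty $V$ and all formulae $\varphi$ over $V$,*
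$$\pi_V\vee\varphi\in\mathcal C\iff\pi_V\vee\varphi\in\mathbf D.$$

When $\mathbf D=\mathbf{D7}$, every padded formula $\pi_V\vee\varphi$ is a clause, and we say that $\mathcal C$ *collapses*.

The proof has three steps. First, the axioms imply that terms are closed under forgetting variables. Second, they imply that every padded **D4**-clause is a clause. The difficulty here is that Equivalence supplies only terms describing a model completely. We obtain partial descriptions from complete ones by hiding information behind masks, an idea borrowed from private computation (Feige, Kilian, & Naor, 1994). Third, a combinatorial argument shows that only three classes are closed under the resulting operations.

## 5. The Number and Size of Prime Implicates

### 5.1 Lower Bounds

Our main lower bound uses the same formulae for every definition. For $k\ge1$, let
$$\Phi_k=\Diamond(\neg y\wedge a)\wedge\Diamond(\neg y\wedge b)\wedge\bigwedge_{i=1}^k\bigvee_{j=1}^3\Box(y\vee x_{ij}).$$
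This formula has depth one and length $15k+11$.

**Theorem 10.** *Under any admissible definition that does not collapse, $\Phi_k$ has at least $2^{3^k}$ prime implicates. One of them is not equivalent to any formula of length less than $3^k/\log_2(3k+11)$.*

**Corollary 11.** *The bounds of Theorem 10 hold for every admissible definition that splits diamonds.*

For extensions of **D4** we can use the shorter formula
$$\varphi_k=\Diamond a\wedge\Diamond b\wedge\bigwedge_{i=1}^k(\Box x_{i1}\vee\Box x_{i2}\vee\Box x_{i3}),$$
which has length $9k+5$.

**Theorem 12.** *Under any admissible extension of **D4** in which $\Diamond a\wedge\Diamond b$ is not a clause, $\varphi_k$ has at least $2^{3^k}$ prime implicates.*

Example 8 shows that extending **D4** cannot be dropped from this statement.

### 5.2 Upper Bounds

Let $N_{\mathcal C}(n)$ be the largest number of prime implicates of a formula of length at most $n$. Bienvenu's proofs place $\log_2\log_2N_{\mathbf{D4}}(n)$ between $n/12$ and $n$, up to lower-order terms. We close this gap. Put $\tau(n)=3^{(n+1)/9}$.

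**Theorem 13.** *Under **D4**, a formula of length $n$ has at most $3^n n^{\tau(n)}$ prime implicates. Each is equivalent to a clause of length $O(n\,\tau(n))$.*

Theorems 12 and 13 immediately give:

**Corollary 14.** *We have $\log_2\log_2N_{\mathbf{D4}}(n)=\frac{\log_23}{9}n+O(\log\log n)$. Every admissible extension $\mathcal C$ of **D4** that omits $\Diamond a\wedge\Diamond b$ satisfies $\log_2\log_2N_{\mathcal C}(n)\ge\frac{\log_23}{9}n-O(1)$.*

Thus **D4** is optimal in this class, up to the lower-order term. Outside the class, a whole exponential can be saved without changing the propositional clauses or the complexity of recognition.

**Theorem 15.** *Under **D7**, a formula with $m$ variables has at most $3^m$ prime implicates, each equivalent to a clause of at most exponential length. Prime implicate recognition is* Pspace-*complete.*

The price is that **D7** leaves purely modal formulae undecomposed. By Theorems 7 and 12, every admissible extension of **D4** that escapes the lower bound pays this price, up to the disjunct $\Box\bot$.

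## 6. Conclusion and Future Work

We have shown that the doubly exponential number of modal prime implicates does not depend on a choice of grammar. It holds for every admissible definition that does not collapse, and in particular for every one that splits diamonds. This confirms Bienvenu's suggestion under a weak condition, and **D7** shows that some such condition is necessary.

Several questions remain. Our classification determines the padded clauses of a definition, or the depth-one clauses described in Theorem 7, but not all of its clauses. We do not know the optimal base for definitions that do not extend **D4**, where Theorem 10 gives $3^{1/15}$. Nor do we know whether Corollary 11 holds without Disjunction.

## Appendix A. Proofs

If finitely many implicates of $\varphi$ are such that every implicate follows from one of them, then the strongest among them are exactly the prime implicates. We use this observation to verify Finiteness and Covering and to obtain upper bounds.

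Theorem 5 needs two lemmas. Given $\psi_1,\dots,\psi_m$, the *profile* of a model is the set of $i$ for which it satisfies $\Diamond\psi_i$. The first lemma is the usual Horn definability argument in dual form (cf. Dechter & Pearl, 1992).

**Lemma 5.1** *If $\mathcal G$ is a union-closed family of subsets of $\{1,\dots,m\}$, some purely modal **D6**-term $\mu_{\mathcal G}$ holds exactly in the models with profile in $\mathcal G$.*

*Proof.* For each $N\notin\mathcal G$, let $\delta_N=\Diamond\bigvee_{j\notin N}\psi_j$. If $N$ contains no member of $\mathcal G$, take the formula $\delta_N$. Otherwise, the largest member contained in $N$ omits some $i\in N$, and we take $\Box\neg\psi_i\vee\delta_N$. The chosen formula is true for profiles in $\mathcal G$ and false for the profile $N$. Let $\mu_{\mathcal G}$ be the conjunction of the chosen formulae. ∎

Let $\gamma$ be a non-tautologous, possibly empty, propositional clause over $var(\varphi)$. For each valuation of $var(\varphi)$ falsifying $\gamma$, replace the occurrences of variables outside modal operators in $\varphi$ by their values. Write $\varphi_\gamma$ for the disjunction of the results.

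**Lemma 5.2** *We have $\varphi\models\gamma\vee\varphi_\gamma$. Suppose $\varphi\models\gamma'\vee\mu$, where $\gamma'$ is a non-tautologous propositional clause and $\mu$ is purely modal. If $\gamma$ consists of the literals of $\gamma'$ over $var(\varphi)$, then $\varphi_\gamma\models\mu$.*

*Proof.* The first claim is immediate. Given a model of a disjunct of $\varphi_\gamma$, reset its root to the corresponding valuation, extended so as to falsify $\gamma'$. The new model satisfies $\varphi$, and hence $\mu$. So the original model satisfies $\mu$. ∎

**Proof of Theorem 5.** A **D6**-term is a conjunction of propositional literals and formulae of the forms $\Diamond\beta$ and $\Box\alpha\vee\Diamond\beta$. If two models satisfy such a term, so does their merge. Hence, if $\Diamond\alpha\not\models\lambda$ and $\Diamond\beta\not\models\lambda$ for a **D6**-clause $\lambda$, merging countermodels gives $\Diamond\alpha\wedge\Diamond\beta\not\models\lambda$. For **D7**, the clause $\Diamond a\wedge\Diamond b$ violates splitting.

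Disjunction and Renaming are clear. Equivalence follows from Covering, since every formula is a conjunction of **D4**-clauses. For **D7**, Lemma 5.2 shows that the finitely many implicates $\gamma\vee\varphi_\gamma$ cover all others.

For **D6** we argue dually, with terms. Write $\varphi$ as a Boolean combination of variables and formulae $\Diamond\psi_1,\dots,\Diamond\psi_m$. Let $\eta\wedge\mu$ be a satisfiable term entailing $\varphi$, with $\eta$ propositional and $\mu$ purely modal. By merging, the profiles of models of $\mu$ form a union-closed family $\mathcal G$. Let $\eta_0$ be the part of $\eta$ over $var(\varphi)$. Then $\eta\wedge\mu\models\eta_0\wedge\mu_{\mathcal G}$.

Given a model of $\eta_0\wedge\mu_{\mathcal G}$, choose a model of $\mu$ with the same profile. Reset its root to satisfy $\eta$ and to agree with the given root on $var(\varphi)$. The result satisfies $\varphi$, and therefore so does the given model. Thus $\eta_0\wedge\mu_{\mathcal G}\models\varphi$. There are finitely many terms of this form. Adding the term $\bot$ to cover the unsatisfiable case, we obtain Finiteness and Covering for $\neg\varphi$. ∎

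From here until the end of the proof of Theorem 12, $\mathcal C$ is admissible. Its terms are closed under conjunction.

**Lemma 6.1**

1. *Every prime implicate of $\varphi$ is equivalent to a formula over $var(\varphi)$.*
2. *Let $\kappa$ be a term and $\psi$ a formula over $V$. If $\kappa\models\psi$ and every model of $\psi$ is $V$-bisimilar to a model of $\kappa$, then $\psi$ is a term.*

*Proof.* (1) Let $\rho(H)$ be a prime implicate, where $H$ lists its variables outside $var(\varphi)$. Take pairwise disjoint fresh copies $H_1,H_2,\dots$ of $H$. By Renaming, every $\rho(H_i)$ is a prime implicate of $\varphi$. By Finiteness, $\rho(H_i)\equiv\rho(H_j)$ for some $i\ne j$. Substituting $\bot$ for the variables of $H_j$ gives $\rho(H_i)\equiv\rho(\bot,\dots,\bot)$. Renaming back proves the claim.

(2) The clause $\neg\kappa$ is an implicate of $\neg\psi$. By Covering and (1), there is a term $\kappa'$ over $V$ with $\kappa\models\kappa'\models\psi$. Every model of $\psi$ is $V$-bisimilar to a model of $\kappa'$, and so satisfies $\kappa'$. Hence $\psi\equiv\kappa'$. ∎

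**Proof of Theorem 6.** (1) Let $z\notin var(\psi)$. The term $\Diamond\neg z\wedge\Box(z\vee\psi)$ entails $\Diamond\psi$. Every model of $\Diamond\psi$ satisfies this term once $z$ is interpreted as $\neg\psi$. By Lemma 6.1, every $\Diamond\psi$ is a term, so every $\Box$-formula is a clause. Disjunction gives the rest.

(2) By (1), it suffices to show that every $\Diamond\psi$ is a clause. Lemma 6.1 with $\kappa=a$ and $V=\emptyset$ shows that $\top$ is a term. So $\bot$ is a clause, and we may assume that $\psi$ is satisfiable.

Let $\lambda_1,\dots,\lambda_r$ be the prime implicates of $\Diamond\psi$, written as disjunctions of the given literals. Their conjunction is equivalent to $\Diamond\psi$, which is not valid, so none of them is a tautology. Let $\psi_i$ be the disjunction of the arguments of the $\Diamond$-literals in $\lambda_i$. Theorem 1 gives $\psi\models\psi_i$.

Suppose that every $\psi_i\wedge\neg\psi$ is satisfiable. A root whose successors are models of these $r$ formulae then satisfies every $\lambda_i$ but not $\Diamond\psi$, a contradiction. Thus $\psi\equiv\psi_i$ for some $i$, and the $\Diamond$-literals of $\lambda_i$ form a clause equivalent to $\Diamond\psi$. ∎

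We prove Theorems 7 and 9 together. Sets of variables are now finite and nonempty, and $2^V$ denotes the set of valuations of $V$. A *team* over $V$ is a nonempty subset of $2^V$. For a valuation $s$, let $\chi_s$ be the conjunction of literals describing it, and put $\chi_A=\bigvee_{s\in A}\chi_s$. We work in either of two settings.

- In the *plain setting*, $\mathcal C$ extends **D4**, every team is *allowed*, and $G_V=\Diamond\top$.
- In the *padded setting*, a team is *allowed* if each variable takes both values in it, and $G_V=\neg\pi_V$.

For a family $\mathcal F$ of allowed teams over $V$, put
$$[\mathcal F]=G_V\wedge\bigvee_{S\in\mathcal F}\Big(\Box\chi_S\wedge\bigwedge_{s\in S}\Diamond\chi_s\Big).$$
The second conjunct says that the valuations of the root's successors form a team in $\mathcal F$. Call $\mathcal F$ *expressible* if $[\mathcal F]$ is a term.

For a team $S$, let $\mathfrak M_S$ consist of a root and one successor for each $s\in S$, with valuation $s$ and no successors of its own. All variables are false at the root, and variables outside $V$ are false everywhere. Then $\mathfrak M_S$ satisfies $[\mathcal F]$ exactly when $S\in\mathcal F$.

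In the plain setting, the formulae $[\mathcal F]$ are exactly the negations of the formulae $\Box\bot\vee\mu$ of Theorem 7. In the padded setting, every model of $G_V$ is $V$-bisimilar to $\mathfrak M_S$ for an allowed $S$. Hence the formulae $[\mathcal F]$ are exactly the negations of the formulae $\pi_V\vee\varphi$ of Theorem 9. In both cases our task is to determine the expressible families.

**Lemma 7.1** *Expressible families are closed under renaming and the following operations.*

1. Join: *from $\mathcal F$ over $V$ and $\mathcal F'$ over $W$, form the family of teams $S$ over $V\cup W$ with $S|_V\in\mathcal F$ and $S|_W\in\mathcal F'$.*
2. Projection: *from $\mathcal F$ over $W\supseteq V$, form $\mathcal F|_V=\{S|_V:S\in\mathcal F\}$.*

*Proof.* Renaming is immediate. The formula of the join is $[\mathcal F]\wedge[\mathcal F']$, since $G_V\wedge G_W\equiv G_{V\cup W}$.

For projection, we have $[\mathcal F]\models[\mathcal F|_V]$. Take a model of $[\mathcal F|_V]$, whose root's successors realize $S|_V$ for some $S\in\mathcal F$. For each such successor $u$ and each $s\in S$ agreeing with $u$ on $V$, add a world with valuation $s$ and the same successors as $u$. Add a new root that sees exactly these new worlds, agrees with the old root on $V$, and makes the other variables false. The result is $V$-bisimilar to the given model and satisfies $[\mathcal F]$. Apply Lemma 6.1. ∎

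A *family on* a finite nonempty set $X$ is a set of nonempty subsets of $X$. It is *simple* if, for some $B,A_1,\dots,A_m\subseteq X$, it consists of the nonempty subsets of $B$ meeting every $A_i$. Simple families are union-closed, and the intersection of two simple families is simple. The empty family and the family of all allowed teams are simple.

**Lemma 7.2** *Every simple family of allowed teams is expressible.*

*Proof.* In the plain setting, use the **D4**-term $\Diamond\top\wedge\Box\chi_B\wedge\bigwedge_i\Diamond\chi_{A_i}$. For the padded setting we proceed in three steps.

*Step 1: single teams.* Let $S$ be allowed. By Equivalence, some prime implicate of $\neg[\{S\}]$ is false in $\mathfrak M_S$. Its negation is a term that holds in $\mathfrak M_S$ and entails $[\{S\}]$. All models of $[\{S\}]$ are $V$-bisimilar to $\mathfrak M_S$, so $\{S\}$ is expressible by Lemma 6.1.

Joining two different singleton families over the same variables shows that $\bot$ is a term. Over one variable there is exactly one allowed team, so the lemma holds when $|V|=1$. Joining the one-variable singleton families shows that the family of all allowed teams over any $V$ is expressible.

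*Step 2: omitting a valuation.* Let $V=\{v_1,\dots,v_n\}$ with $n\ge2$, and fix $s_0\in2^V$. Introduce quantities $r_i,r'_i\in\mathbb Z_3$ for $1\le i\le n$. Represent each by three fresh variables, exactly one of which is true. Consider the teams
$$R=\Big\{r:\sum_i r_i=0\Big\},\qquad R'=\Big\{r':\sum_i r'_i\ne0\Big\},$$
$$L_i=\{(v_i,r_i,r'_i): r_i=r'_i\text{ if and only if }v_i=s_0(v_i)\}.$$
They are allowed, because $n\ge2$. Join $\{R\}$, $\{R'\}$, and all $\{L_i\}$, and project onto $V$. We claim that the result is the family of allowed teams omitting $s_0$.

Every team in the result is allowed. It omits $s_0$, since a tuple extending $s_0$ would have $r=r'$, whereas these vectors have different sums.

Conversely, let $S$ be allowed and omit $s_0$. Let $S'$ consist of all $(s,r,r')\in S\times R\times R'$ with $(s(v_i),r_i,r'_i)\in L_i$ for all $i$. For each $s\in S$, choose $d\in\mathbb Z_3^n$ which has nonzero sum and is nonzero exactly where $s$ differs from $s_0$. To obtain it, put $1$ in those positions, and change one entry to $2$ if the sum is zero. Then
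$$(s,r,r+d),\ (s,r,r-d)\in S'\qquad\text{for all }r\in R.$$
It follows that $S'$ projects onto $S$ and onto $R$. It projects onto $R'$ because $R'=(R+d)\cup(R-d)$.

Finally, fix $i$. As $r$ ranges over $R$, the entry $r_i$ takes all three values. Since $S$ is allowed, some $s\in S$ agrees with $s_0$ on $v_i$, and it supplies the three triples of $L_i$ with $r_i=r'_i$. Some other $s\in S$ disagrees, and it supplies the remaining six. So $S'$ projects onto $L_i$. Hence $S'$ belongs to the join, which proves the claim.

*Step 3: simple families.* By joining families from Steps 1 and 2, the allowed teams contained in any given $B$ form an expressible family. For $A\subseteq2^V$, add a fresh variable and apply this to $(2^V\times\{0\})\cup(A\times\{1\})$. The fresh variable must take both values, so the projection onto $V$ consists exactly of the allowed teams meeting $A$. Joining families of these two kinds completes the proof. ∎

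We now remove the dependence on variables. For a family $\mathcal F$ on $X$ and a map $e:B\to X$ with $B\subseteq2^V$, let
$$e^*\mathcal F=\{S\subseteq B: S\text{ is an allowed team and }e(S)\in\mathcal F\}.$$
Call $\mathcal F$ *available* if $e^*\mathcal F$ is expressible for all $V$, $B$, and $e$. The *image* of $\mathcal F$ under $f:X\to Y$ is $\{f(S):S\in\mathcal F\}$. Its *preimage* under $f:Y\to X$ is $\{S\subseteq Y:f(S)\in\mathcal F\}$.

**Lemma 7.3** *A family of allowed teams is expressible if and only if it is available. Simple families are available, and available families are closed under intersections, preimages, and images.*

*Proof.* An available family of allowed teams is expressible, by taking $e$ to be the identity. Conversely, let $\mathcal F$ over $W$ be expressible, and let $e:B\to2^W$ with $B\subseteq2^V$. Rename so that $W$ is disjoint from $V$. Join $\mathcal F$ with the family of allowed teams contained in the graph of $e$, which is expressible by Lemma 7.2. The projection onto $V$ is $e^*\mathcal F$.

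If $\mathcal F$ is simple, so is $e^*\mathcal F$, and Lemma 7.2 applies. Intersections are handled by joins, and preimages by composing maps.

For images, let $\mathcal F$ on $X$ be available, let $\mathcal G$ be its image under $f:X\to Y$, and let $e:B\to Y$ with $B\subseteq2^V$. Choose fresh variables $H$ and a surjection $d:2^H\to X$ that gives complementary valuations the same value. Put
$$B'=\{(s,h):s\in B,\ f(d(h))=e(s)\},\qquad e'(s,h)=d(h).$$
If $S'\in e'^*\mathcal F$, then $e(S'|_V)=f(e'(S'))$, so $S'|_V\in e^*\mathcal G$. Conversely, suppose that $S\subseteq B$ is allowed and $e(S)=f(T)$ with $T\in\mathcal F$. The team
$$S'=\{(s,h)\in B':s\in S,\ d(h)\in T\}$$
satisfies $S'|_V=S$ and $e'(S')=T$. It is allowed, because $S$ is allowed and $S'$ is closed under complementing $h$. Thus $e^*\mathcal G$ is the projection of $e'^*\mathcal F$. ∎

**Lemma 7.4** *The available families are exactly the simple families, exactly the union-closed families, or all families.*

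*Proof.* Suppose that $\mathcal F$ on $X$ is available and not simple. Let $\mathcal G=\{T_1,\dots,T_m\}$ be a nonempty family on $Y$. Let $Z$ be the union of disjoint *blocks* $Z_1,\dots,Z_m$, each of size $|X|+|Y|$. Fix $g:Z\to Y$ with $g(Z_i)=T_i$.

Call $f:Z\to X$ *good* if it maps each block onto a member of $\mathcal F$, and put
$$\mathcal H=\{S\subseteq Z:S\text{ contains a block, and }f(S)\in\mathcal F\text{ for all good }f\}.$$
A set contains a block exactly when it meets every set formed by picking one element from each block. So $\mathcal H$ is the intersection of a simple family with finitely many preimages of $\mathcal F$. It is therefore available, and it contains every block.

*Case 1: $\mathcal F$ is not union-closed.* Choose $P,Q\in\mathcal F$ with $U=P\cup Q\notin\mathcal F$. Enlarging $P$ if necessary, assume that it is maximal among the members of $\mathcal F$ contained in $U$. Pick $x\in Q\setminus P$.

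Suppose that $S$ contains a block $Z_i$ and a point $z\notin Z_i$. Choose $f$ mapping $Z_i$ onto $P$ and every other block onto $Q$, with $f(z)=x$. Then $f$ is good and $P\subsetneq f(S)\subseteq U$, so $S\notin\mathcal H$. Hence $\mathcal H=\{Z_1,\dots,Z_m\}$, whose image under $g$ is $\mathcal G$. All families are available.

*Case 2: $\mathcal F$ is union-closed.* Then $B=\bigcup\mathcal F$ belongs to $\mathcal F$. Some $N\subseteq B$ contains a member of $\mathcal F$ without being one. Otherwise $\mathcal F$ would consist of the nonempty subsets of $B$ meeting $B\setminus N$ for every non-member $N\subseteq B$, and would be simple.

Choose such an $N$ maximal, and pick $x'\in B\setminus N$. Then $N\cup\{x'\}\in\mathcal F$. Let $P$ be the largest member of $\mathcal F$ contained in $N$, and pick $x\in N\setminus P$.

By union closure, $\mathcal H$ contains every nonempty union of blocks. Suppose that $S$ is not a union of blocks, so some $Z_j$ has points $z\in S$ and $z'\notin S$. Map $Z_j\setminus\{z'\}$ onto $N$ with $z\mapsto x$, map $z'$ to $x'$, and map every other block onto $P$. This map $f$ is good. We have $x\in f(S)\subseteq N$, so $f(S)\notin\mathcal F$ by the choice of $P$.

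Thus $\mathcal H$ consists exactly of the nonempty unions of blocks. If $\mathcal G$ is union-closed, it is the image of $\mathcal H$ under $g$. All union-closed families are available.

If Case 1 occurs for some $\mathcal F$, we obtain all families. If only Case 2 occurs, we obtain exactly the union-closed ones. If neither occurs, we obtain exactly the simple ones. ∎

**Proof of Theorems 7 and 9.** Let $\mathcal F$ be a family of allowed teams. We determine when $[\mathcal F]$ is a term of each of the three definitions.

- It is a **D4**-term exactly when $\mathcal F$ is simple. If $\mathcal F$ is simple, use $G_V\wedge\Box\chi_B\wedge\bigwedge_i\Diamond\chi_{A_i}$. Conversely, the teams $S$ for which $\mathfrak M_S$ satisfies a given **D4**-literal form a simple family, and intersections preserve simplicity.
- It is a **D6**-term exactly when $\mathcal F$ is union-closed. One direction is Lemma 5.1, applied to the formulae $\chi_s$. For the other, the merge of $\mathfrak M_S$ and $\mathfrak M_T$ is bisimilar to $\mathfrak M_{S\cup T}$.
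- It is always a **D7**-term.

The existence of $\mathbf D$ now follows from Lemmas 7.3 and 7.4. For uniqueness, take the allowed teams $S=\{00,11\}$ and $T=\{01,10\}$. The family $\{S,T\}$ is not union-closed, while $\{S,S\cup T\}$ is union-closed but not simple.

It remains to prove the last claim of Theorem 7. By Disjunction, it suffices to treat a purely modal $\mathbf D$-clause $\mu$. Replace the arguments $\psi_i$ of its outermost modal operators by fresh variables $z_i$, obtaining a $\mathbf D$-clause $\mu'$ of depth one. Then
$$\Diamond\top\wedge\neg\mu'\wedge\Box\bigwedge_i(z_i\leftrightarrow\psi_i)$$
is a term of $\mathcal C$ entailing $\Diamond\top\wedge\neg\mu$. Every model of the latter formula satisfies this term once each $z_i$ is interpreted as $\psi_i$. Apply Lemma 6.1. ∎

**Proof of Theorem 10.** Work in the padded setting with $V=var(\Phi_k)$. Since $\mathcal C$ does not collapse, every expressible family is union-closed.

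For $t\in\{1,2,3\}^k$, let $\beta_t=\bigwedge_i x_{i,t_i}$. For each of the $2^{3^k}$ maps $g:\{1,2,3\}^k\to\{a,b\}$, let
$$\lambda_g=\pi_V\vee\Diamond\Big(\neg y\wedge\bigvee_t(\beta_t\wedge g(t))\Big).$$
This is a padded **D4**-clause, and hence a clause by Theorem 9. It is an implicate of $\Phi_k$: a model of $\Phi_k$ satisfies $\Box(y\vee\beta_t)$ for some $t$, and has a successor satisfying $\neg y\wedge g(t)$.

By Covering, each $\lambda_g$ follows from a prime implicate. It suffices to show that no prime implicate $\rho$ entails both $\lambda_g$ and $\lambda_h$ for $g\ne h$. Suppose otherwise. Exchanging $g$ and $h$ if necessary, choose $t$ with $g(t)=a$ and $h(t)=b$.

By Lemma 6.1, we may take $\rho$ to be over $V$. Since $G_V$ is a term by Lemma 7.2, we have $G_V\wedge\neg\rho\equiv[\mathcal F]$ for an expressible $\mathcal F$.

Let $s_a$ make exactly $a$ and the variables $x_{i,t_i}$ true, and define $s_b$ similarly. Let $S_0$ consist of all valuations making $y$ true. Both $S_0\cup\{s_a\}$ and $S_0\cup\{s_b\}$ are allowed. The model $\mathfrak M_{S_0\cup\{s_a\}}$ falsifies $\lambda_h$, and $\mathfrak M_{S_0\cup\{s_b\}}$ falsifies $\lambda_g$. Both falsify $\rho$, so both teams belong to $\mathcal F$. However, $\mathfrak M_{S_0\cup\{s_a,s_b\}}$ satisfies $\Phi_k$, and hence $\rho$. This contradicts union closure.

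For the length bound, Lemma 6.1 lets us replace variables outside $V$ by $\bot$ in any formula equivalent to a prime implicate. In prefix notation, formulae over $V$ use $3k+10$ symbols, so at most $(3k+11)^\ell$ of them have length at most $\ell$. If every prime implicate has a representation of length at most $\ell$, then $(3k+11)^\ell\ge2^{3^k}$. ∎

**Proof of Corollary 11.** If $\mathcal C$ collapses, then
$$\pi_{\{a,b\}}\vee\big(\Diamond(a\leftrightarrow b)\wedge\Diamond\neg(a\leftrightarrow b)\big)$$
is a clause. The two diamonds jointly entail it. The models $\mathfrak M_{\{00,11\}}$ and $\mathfrak M_{\{01,10\}}$ show that neither does so alone. ∎

**Proof of Theorem 12.** Use the notation of the proof of Theorem 10, without the variable $y$ and with $\lambda_g=\Diamond\bigvee_t(\beta_t\wedge g(t))$. These are implicates of $\varphi_k$. If there are fewer than $2^{3^k}$ prime implicates, then one of them, $\rho$, entails some $\lambda_g$ and $\lambda_h$ with $g(t)=a$ and $h(t)=b$.

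In models of $\Box(\chi_{s_a}\vee\chi_{s_b})$, both $\varphi_k$ and $\lambda_g\wedge\lambda_h$ have the same truth value as $\Diamond\chi_{s_a}\wedge\Diamond\chi_{s_b}$. Since $\varphi_k\models\rho\models\lambda_g\wedge\lambda_h$, so does $\rho$. For fresh $p,q$, the term
$$\kappa=\neg\rho\wedge\Box\big((\chi_{s_a}\wedge\neg p)\vee(\chi_{s_b}\wedge\neg q)\big)$$
therefore entails $\Box\neg p\vee\Box\neg q$.

A model of $\Box\neg p$ becomes a model of $\kappa$ when every world receives the valuation $s_a$ on $var(\varphi_k)$. For $\Box\neg q$, use $s_b$. By Lemma 6.1, $\Box\neg p\vee\Box\neg q$ is a term. By Renaming, $\Diamond a\wedge\Diamond b$ is a clause, contrary to assumption. ∎

For Theorem 13, consider binary trees with inner nodes $\wedge,\vee$, whose leaves are constants, propositional literals, or *modal leaves* $\Box\psi,\Diamond\psi$. If a tree $\theta$ has $m$ modal leaves and $l$ literal leaves, its *weight* is $w(\theta)=3m+2l$. Let $E(\theta)$ be the disjunction of its instances under all assignments to the variables of its literal leaves. Modal leaves are left unchanged.

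**Lemma 13.1** *Let $c=3^{1/9}$. Then $E(\theta)$ is equivalent to a disjunction of at most $c^{w(\theta)}$ conjunctions of distinct modal leaves.*

*Proof.* We use induction on the weight. Eliminating constants does not increase it, and the claim is clear for a constant tree. So assume that no leaf is a constant.

Suppose first that all $m$ leaves are modal. We show by structural induction that distributing $\wedge$ over $\vee$ gives at most $3^{m/3}$ conjunctions, a bound familiar from Moon and Moser (1965). Counts multiply at $\wedge$ and add at $\vee$. A sum of two counts that are both at least two is at most their product. The remaining case is a count $N+1$, where $N\le3^{(m-1)/3}$. If $N\ge3$, then $N+1\le3^{1/3}N$. If $N=2$ then $m\ge3$, and if $N=1$ then $m\ge2$. In each case $N+1\le3^{m/3}$.

Otherwise, choose a variable occurring in a literal leaf. We distinguish three cases by the number of its literal leaves.

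*One leaf.* Make that literal true. By monotonicity this preserves $E(\theta)$, and it lowers the weight.

*At least three leaves.* Branch on the value of the variable. Each branch loses weight at least six, and $2c^{-6}<1$.

*Two leaves.* Suppose that the sibling subtree of one leaf $\ell$ contains the other. Within that subtree, fix the variable so that $\ell$ is true if the parent of $\ell$ is $\wedge$, and false if it is $\vee$. This preserves the Boolean function of the tree and lowers the weight.

If neither sibling subtree contains the other leaf, the subtrees at the two parents are disjoint. Branch on the variable. Both branches lose the two leaves, of total weight four. For each leaf, one branch also makes its parent constant and so deletes its sibling subtree, of weight at least two. The two losses are thus at least $(6,6)$ or, in some order, at least $(4,8)$. Since $c^4>1.62$, we have $c^{-4}+c^{-8}<1$, which completes the induction. ∎

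**Proof of Theorem 13.** Pushing negations inward turns $\varphi$ into a tree of the above kind. Each modal leaf comes from a subformula of length at least two, and there are at least $m+l-1$ binary connectives outside the leaves. So the weight is at most $n+1$.

There are at most $3^n$ clauses $\gamma$ as in Lemma 5.2. For each, fix the values forced by $\neg\gamma$ in the literal leaves and apply Lemma 13.1. This gives $\varphi_\gamma\equiv T_1\vee\dots\vee T_r$ with $r\le\tau(n)$.

We now follow Bienvenu's construction of candidates. Let $\beta_i$ be the conjunction of the arguments of the boxes in $T_i$, and put
$$\Delta_i=\{\Box\beta_i\}\cup\{\Diamond(\psi\wedge\beta_i):\Diamond\psi\text{ is a conjunct of }T_i\}.$$
This set has at most $n$ members, each of length $O(n)$ and entailed by $T_i$. The *candidates* are the clauses $\gamma\vee d_1\vee\dots\vee d_r$ with $d_i\in\Delta_i$. They are implicates of length $O(n\,\tau(n))$, and there are at most $3^nn^{\tau(n)}$ of them.

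Let $\gamma'\vee\mu$ be a non-tautologous **D4**-implicate, with modal part $\mu$, and let $\gamma$ be the part of $\gamma'$ over $var(\varphi)$. By Lemma 5.2, each $T_i\wedge\neg\mu$ is unsatisfiable. By Theorem 1, one of its diamonds conflicts with its boxes. If this diamond is a conjunct $\Diamond\psi$ of $T_i$, then $\Diamond(\psi\wedge\beta_i)\models\mu$. If it comes from $\neg\mu$, then $\Box\beta_i\models\mu$. Hence some candidate entails $\gamma'\vee\mu$. The candidates thus cover all implicates, and every prime implicate is equivalent to one of them. ∎

**Proof of Theorem 15.** By Lemma 5.2, the $3^m$ candidates $\gamma\vee\varphi_\gamma$ cover all **D7**-implicates. Each has length $O(2^m|\varphi|)$.

A clause $\lambda$ is prime exactly when $\varphi\models\lambda$ and every candidate entailing $\lambda$ is entailed by $\lambda$. We run through the clauses $\gamma$ without writing out $\varphi_\gamma$. To compare a candidate with $\lambda$, run through the truth assignments to the variables and outermost modal subformulae of $\varphi$ and $\lambda$. Discard those realized by no model, using a Pspace satisfiability test. Under each remaining assignment, evaluate $\lambda$ directly and evaluate $\varphi_\gamma$ one disjunct at a time. This uses polynomial space.

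Hardness follows from Bienvenu's reduction: $\varphi$ is unsatisfiable exactly when $\Diamond(a\wedge\neg a)$ is one of its prime implicates. ∎
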